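# A One-Inequality Convergence Proof for Hyperparameter-Free Convolutional Sparse Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Huang (2017) proposed a primal-dual algorithm for convolutional sparse models, with step sizes read directly from the kernels. Their main theorem says that its iterates converge weakly to a saddle point. We give a short, self-contained proof that uses the algorithm only through the one-step gap inequality behind the ergodic rate. We test this inequality at a solution, at another iterate, and at a point that takes one component from a solution and one from an iterate. The proof needs no monotone operator theory, cocoercivity or fixed-point theorem, and it covers the degenerate infinite-dimensional case without a case distinction. We also show that the two complexity bounds accompanying the theorem are false as printed, and we prove corrected bounds of the same orders.

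## Introduction

We revisit the convolutional sparse learning problem

$$\min_\beta\; f(\beta)+g(\beta)+\sum_{i=1}^m\lambda_i\|k_i\star\beta\|_1. \tag{1}$$

Here $f$ is convex with an $L$-Lipschitz gradient, $g$ is proper, convex and lower semi-continuous, and the kernels $k_i$ are summable. We absorb the weights $\lambda_i>0$ into the kernels. Xu and Huang (2017) solve (1) by the iteration of (Condat 2013; Vũ 2013) with step sizes $\tau=1/(L+\zeta)$ and $\sigma=1/\zeta$, where $\zeta^2=\sum_i\|k_i\|_1^2$. Their Theorem 1 asserts weak convergence. Its proof, which they describe as long, is deferred to supplementary material that we have not consulted.

The shortest earlier route we know has two branches. The stacked convolution operator $\mathcal C$ has norm at most $\zeta$, so $1/\tau-\sigma\|\mathcal C\|^2\ge L$. For $L>0$, Theorem 3.1 of (Condat 2013) therefore applies; see also (Condat et al. 2023). That proof recasts the iteration as forward-backward splitting in a new metric. It rests on maximal monotonicity, the Baillon–Haddad theorem and the convergence theory of averaged maps. Direct Lyapunov calculations, such as that of (Dai and Yan 2026), also use cocoercivity of $\nabla f$.

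For $L=0$ the metric can degenerate. This already happens for the kernels $[1]$ and $[1,-1]$ on $\ell^2(\mathbb Z)$, where $\|\mathcal C\|=\zeta$. One then appeals to the degenerate proximal point theory of (Bredies et al. 2022), or to the Lyapunov function of (Banert, Upadhyaya, and Giselsson 2023). Both identify the limit through maximal monotonicity.

Our contributions are as follows.

1. We replace both branches by one elementary argument. It shows that the gap inequality of (Chambolle and Pock 2016), with its residual term discarded, already forces weak convergence. We reprove that inequality as well.
2. We give counterexamples to the printed complexity bounds of (Xu and Huang 2017), and prove corrected bounds of orders $\mathcal O(1/\varepsilon^2)$ and $\mathcal O(1/\varepsilon)$.

## Primal-Dual Framework for Convolutional Sparse Models

This section fixes the notation, recalls the algorithm and derives the inequality. It then states the three theorems and proves the main one.

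### Preliminary

**Convolution** Let $\mathcal X$ be $\ell^2(\mathbb Z^d)$, or a space of finite signals with zero or periodic boundary conditions. For complex signals we use the real part of the inner product. The operator $\mathcal C\beta=(k_1\star\beta,\dots,k_m\star\beta)$ maps $\mathcal X$ into the product Hilbert space $\mathcal U$, and $\mathcal C^H$ is its adjoint. The closed convex set $\mathcal B_\infty\subset\mathcal U$ consists of the vectors whose entries have modulus at most one.

**Smoothness** We allow any $L\ge0$. Subtracting the tangent lower bound for $f(b)$ from the quadratic upper bound for $f(a)$, both taken at $c$, gives

$$f(a)-f(b)\le\langle\nabla f(c),a-b\rangle+\tfrac L2\|a-c\|^2. \tag{2}$$

**Duality** The primal-dual form of (1) is

$$\min_{\beta\in\mathcal X}\max_{\mu\in\mathcal B_\infty}\ \mathcal L(\beta,\mu),\qquad \mathcal L(\beta,\mu)=f(\beta)+g(\beta)+\langle\mathcal C\beta,\mu\rangle. \tag{3}$$

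We always write $z=(\beta,\mu)$ and $w=(u,v)$. For $z,w$ in $S=\operatorname{dom}g\times\mathcal B_\infty$, define the **gap**

$$G(z,w)=\mathcal L(\beta,v)-\mathcal L(u,\mu)=-G(w,z). \tag{4}$$

Extended by $+\infty$ outside $S$, the function $G(\cdot,w)$ is convex and lower semi-continuous, hence weakly lower semi-continuous. A **solution** of (3) is a saddle point, that is, a point $z\in S$ with $G(z,w)\le0$ for all $w\in S$.

We assume that a solution exists. Xu and Huang leave this assumption implicit. It is implied by their conclusion, and it is not automatic: consider $f(\beta)=2\beta$, $g=0$ and $k_1=[1]$ on $\mathbb R$.

### Primal-Dual Algorithm

> **Algorithm 1** (Xu and Huang 2017)
>
> Let $\zeta=(\sum_i\|k_i\|_1^2)^{1/2}>0$ and take any $(\beta^{(0)},\mu^{(0)})\in\mathcal X\times\mathcal U$. For $t=0,1,2,\dots$, set
>
> $$\beta^{(t+1)}=\mathbf{prox}_{\frac g{L+\zeta}}\Big(\beta^{(t)}-\frac{\nabla f(\beta^{(t)})+\mathcal C^H\mu^{(t)}}{L+\zeta}\Big),$$
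>
> $$\mu^{(t+1)}=\Pi_{\mathcal B_\infty}\Big(\mu^{(t)}+\frac1\zeta\,\mathcal C(2\beta^{(t+1)}-\beta^{(t)})\Big).$$

Put $z_t=(\beta^{(t)},\mu^{(t)})$, so that $z_t\in S$ for $t\ge1$. Within one step we abbreviate $z=z_t$ and $z^+=z_{t+1}$.

**Primal Update** The optimality condition of the proximal step says that, for all $u\in\operatorname{dom}g$,

$$g(\beta^+)-g(u)\le\langle(L+\zeta)(\beta-\beta^+)-\nabla f(\beta)-\mathcal C^H\mu,\ \beta^+-u\rangle. \tag{5}$$

**Dual Update** The optimality condition of the projection says that, for all $v\in\mathcal B_\infty$,

$$0\le\langle\zeta(\mu-\mu^+)+\mathcal C(2\beta^+-\beta),\ \mu^+-v\rangle. \tag{6}$$

**The Step Size Constant** A convolution is a weighted sum of shifts, so $\|k_i\star\beta\|\le\|k_i\|_1\|\beta\|$ and $\|\mathcal C\|\le\zeta$. Following (He and Yuan 2012), we introduce a block operator $M$. We call its diagonal part $N$:

$$M=\begin{bmatrix}(L+\zeta)I&-\mathcal C^H\\-\mathcal C&\zeta I\end{bmatrix},\qquad N=\begin{bmatrix}(L+\zeta)I&0\\0&\zeta I\end{bmatrix}.$$

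Write $\langle z,w\rangle_M=\langle Mz,w\rangle$ and $\|z\|_M^2=\langle z,z\rangle_M$, and likewise for $N$. Since $2\langle\mathcal C\beta,\mu\rangle\le\zeta\|\beta\|^2+\zeta\|\mu\|^2$,

$$\|z\|_M^2=\|z\|_N^2-2\langle\mathcal C\beta,\mu\rangle\ge L\|\beta\|^2. \tag{7}$$

Thus $\|\cdot\|_M$ is a seminorm, possibly degenerate. The norm $\|\cdot\|_N$ is equivalent to that of $\mathcal X\times\mathcal U$.

**Lemma 1** (Gap Inequality; cf. Chambolle and Pock 2016, Lemma 1)**.** *For all $t\ge0$ and $w\in S$,*

$$2G(z_{t+1},w)\le\|z_t-w\|_M^2-\|z_{t+1}-w\|_M^2. \tag{8}$$

*Proof.* The first arguments of the inner products in (5) and (6) are the two components of $M(z-z^+)+(-\nabla f(\beta)-\mathcal C^H\mu^+,\ \mathcal C\beta^+)$. Adding (5) and (6) therefore gives

$$G(z^+,w)\le\langle z-z^+,z^+-w\rangle_M+\big[f(\beta^+)-f(u)-\langle\nabla f(\beta),\beta^+-u\rangle\big]. \tag{9}$$

By (2) and (7), the bracket is at most $\frac12\|z-z^+\|_M^2$. Expanding $\|(z-z^+)+(z^+-w)\|_M^2$ now gives (8). ∎

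### Convergence Analysis and Complexity Bounds

The first statement is Theorem 1 of (Xu and Huang 2017).

**Theorem 1** (Convergence)**.** *For every starting point, the sequences $\{\beta^{(t)}\}$ and $\{\mu^{(t)}\}$ of Algorithm 1 converge weakly, and their limits form a solution of (3).*

The next two statements correct their Theorems 2 and 3. Fix any solution $z^*=(\beta^*,\mu^*)$ and put $R=\|z_0-z^*\|_M$.

**Theorem 2** (Non-ergodic Rate)**.** *For all $T\ge1$ and $w\in S$,*

$$G(z_T,w)\le\sqrt{2/T}\;R\,\big(R+\|w-z^*\|_M\big).$$

*In particular, $0\le G(z_T,z^*)\le\varepsilon$ once $T\ge2R^4/\varepsilon^2$.*

**Theorem 3** (Ergodic Rate)**.** *Let $\bar z_T=\frac1T\sum_{t=1}^Tz_t$. For all $T\ge1$ and $w\in S$,*

$$G(\bar z_T,w)\le\|z_0-w\|_M^2/(2T).$$

*In particular, $0\le G(\bar z_T,z^*)\le\varepsilon$ once $T\ge R^2/(2\varepsilon)$.*

Let $P$ be the objective of (1) and let $D(\mu)=\inf_u\mathcal L(u,\mu)$. Then $P(\beta)-D(\mu)=\sup_{w\in S}G(z,w)$, so both rates hold for $P-D$ when $S$ is bounded. For finite signals, they always hold for $P(\beta)-P(\beta^*)$, as one sees by maximizing over $w=(\beta^*,v)$ with $v\in\mathcal B_\infty$.

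Rates of these types are due to (Davis 2015; Chambolle and Pock 2016). We prove them in the supplementary section below. They play no part in the proof of Theorem 1.

### Proof of Theorem 1

**Testing at a Solution** If $w$ is a solution, then $G(z_{t+1},w)\ge0$ by (4), so $\|z_t-w\|_M$ is non-increasing by (8). In particular, $\|z_t-z^*\|_M\le R$ for all $t$.

**Testing at an Iterate** Apply (8) at time $t$ with $w=z_{s+1}$, and at time $s$ with $w=z_{t+1}$. The two gaps cancel in the sum, leaving

$$2\|z_{s+1}-z_{t+1}\|_M^2\le\|z_{s+1}-z_t\|_M^2+\|z_s-z_{t+1}\|_M^2. \tag{10}$$

Let $a_j=\limsup_t\|z_{t+j}-z_t\|_M^2\le4R^2$. Taking $s=t+j$ in (10) gives $2a_j\le a_{j+1}+a_{j-1}$ for $j\ge1$. So $(a_j)$ is convex with $a_0=0$, and $ja_1\le a_j\le4R^2$ for every $j$. Hence $a_1=0$, that is,

$$\delta_t:=\|z_{t+1}-z_t\|_M\to0.$$

By (8) and the triangle inequality, for all $w\in S$,

$$2G(z_{t+1},w)\le\delta_t^2+2\delta_t\|z_{t+1}-w\|_M. \tag{11}$$

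For fixed $w$, the right side tends to zero. By weak lower semi-continuity, every weak cluster point of $(z_t)$ is therefore a solution.

**Testing at a Mixed Point** Let $z\in S$ and let $w$ be a solution. By (4),

$$\langle\mathcal C(\beta-u),\mu-v\rangle=G\big(z,(u,\mu)\big)+G\big(w,(\beta,v)\big).$$

The last term is at most zero, so the identity in (7) gives

$$\|z-w\|_N^2\le\|z-w\|_M^2+2G\big(z,(u,\mu)\big). \tag{12}$$

Take $z=z_{t+1}$ and $w=z^*$, and put $n_t=\|z_{t+1}-z^*\|_N$. Since $\|z-(u,\mu)\|_M=\sqrt{L+\zeta}\,\|\beta-u\|\le n_t$, inequalities (11) and (12) yield

$$n_t^2\le R^2+\delta_t^2+2\delta_tn_t.$$

Hence $(z_t)$ is bounded in $\mathcal X\times\mathcal U$.

**The Limit** Let $z$ and $w$ be weak cluster points. Both are solutions, so $\|z_t-z\|_M^2-\|z_t-w\|_M^2$ converges. This expression is a continuous affine function of $z_t$. Along the two subsequences, its limit equals both $-\|z-w\|_M^2$ and $\|z-w\|_M^2$, so $\|z-w\|_M=0$. Because $z$ is a solution, (12) now gives $z=w$. A bounded sequence in a Hilbert space with only one weak cluster point converges weakly to it. ∎

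## Examples

Two scalar examples show why the complexity bounds need correction. Theorems 2 and 3 of (Xu and Huang 2017) claim that $P-D\le\varepsilon$ holds at $z_T$ when $T\ge3R^2/(\sqrt2\,\varepsilon^2)$, and at $\bar z_T$ when $T\ge R^2/(2\varepsilon)$. Their formula for $D$ differs from the dual objective above, but the two agree at every point used here.

### The Printed Thresholds

For $\lambda>0$, take $f(\beta)=\lambda\beta^2/2$, $g=0$ and $k_1=[\lambda]$, so that $L=\zeta=\lambda$. The only solution is $(0,0)$, and $D(0)=0$. The iteration is $\beta^+=(\beta-\mu)/2$, $\mu^+=0$. From $z_0=(1/2,0)$ we get $z_t=(2^{-t-1},0)$ and $R^2=\lambda/2$.

The ergodic claim bounds $P-D$ by $\lambda/(4T)$. However, $P(\bar\beta^{(T)})>\lambda\bar\beta^{(T)}\ge\lambda/(4T)$ for every $T$.

The non-ergodic claim bounds $P-D$ by $(3\lambda/(2\sqrt2\,T))^{1/2}$. However, $P-D\ge G(z_T,z^*)=\lambda4^{-T}/8$, which exceeds that bound for large $\lambda$.

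### The Unrestricted Gap

Take $f=g=0$, $k_1=[1]$ and the admissible constant $L=1$. Then $D(\mu)=-\infty$ for $\mu\ne0$. The iteration is $\beta^+=\beta-\mu/2$, $\mu^+=\Pi_{[-1,1]}(\beta)$, which produces

$$(1,0),\ (1,1),\ (\tfrac12,1),\ (0,\tfrac12),\ (-\tfrac14,0),\ \dots,\qquad z_{t+4}=-z_t/4.$$

Thus $\mu^{(T)}\ne0$ unless $4$ divides $T$, and $T\bar\mu^{(T)}=2(1-\beta^{(T+1)})>0$ for all $T\ge1$. The gap $P-D$ is infinite at infinitely many iterates and at every average. No change of constants can repair the printed bounds in general.

### Discussion

Table 1 compares the proof of Theorem 1 with the two earlier branches. Those results reach further in other directions, such as relaxation and general monotone operators. The comparison concerns only what is needed for Theorem 1.

Table 1: Ingredients of the Convergence Proofs

| Task | Condat ($L>0$) | Bredies et al. ($L=0$) | This paper ($L\ge0$) |
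|---|---|---|---|
| Steps vanish | Cocoercivity, composition of averaged maps | Firm nonexpansiveness in a seminorm | (8) at an iterate |
| Iterates are bounded | Strong positivity of $M$ | Factorization of $M$, Lipschitz generalized resolvent | (8) at a solution and a mixed point |
| Cluster points solve (3) | Demiclosedness principle | Weak-strong closedness of a maximal monotone graph | (8) in the limit |
| The limit is unique | Opial's argument | Opial's argument, fixed-point equation | Opial's argument, (12) |

Our proof also uses less about $f$. Smoothness enters only through the quadratic upper bound between consecutive iterates. The argument therefore applies to any differentiable convex $f$ that satisfies this bound along the run, even if $\nabla f$ is not cocoercive.

Several ingredients have precedents. Inequality (10) is the defining inequality of nonspreading maps (Kohsaka and Takahashi 2008), read along an orbit. That bounded orbits of such maps have vanishing steps is due to (Suzuki 2014); see also (Kohsaka 2018). Our convex-sequence proof of this fact is in the spirit of the comparison of lags in (Reich and Shafrir 1987). The comparison of two cluster points comes from (Opial 1967). Controlling a cross term to recover the full norm appears in Svaiter's (2018) analysis of the Douglas–Rachford method. What we have not seen before is the passage from the gap inequality to (10), and its combination with the mixed test point to obtain convergence from (8) alone.

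## Conclusion

Weak convergence of Algorithm 1 follows from the same inequality as its ergodic rate. Antisymmetry of the gap makes the steps vanish, and a mixed test point removes the degeneracy of the metric. This proves the main theorem of (Xu and Huang 2017) for every $L\ge0$, in finite and infinite dimensions. Their complexity bounds keep their orders once the gap and the non-ergodic constant are corrected.

## Supplementary Material: Proofs of the Complexity Bounds

**Proof of Theorem 2** We follow the standard argument that the step lengths are non-increasing and square-summable; see (Davis 2015).

Suppose that two pairs $(z,z^+)$ and $(w,w^+)$, with $z^+,w^+\in S$, each satisfy (9) for all test points. Put $d=z-w$ and $d^+=z^+-w^+$. Test the first pair at $w^+$ and the second at $z^+$, and add. The gaps and the values of $f$ cancel, so

$$\langle\nabla f(\beta)-\nabla f(u),\beta^+-u^+\rangle\le\langle d-d^+,d^+\rangle_M.$$

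Let $e$ be the primal component of $(d^+-d)/2$. Add the two instances of (2) with $(a,b,c)=(\beta+e,u-e,\beta)$ and $(a,b,c)=(u-e,\beta+e,u)$. This shows that the left side above is at least $-L\|e\|^2$, which by (7) is at least $-\frac14\|d-d^+\|_M^2$. Expanding $\|d\|_M^2$ gives

$$\|d^+\|_M^2+\tfrac12\|d-d^+\|_M^2\le\|d\|_M^2. \tag{13}$$

Applied to two consecutive steps, (13) gives $\delta_{t+1}\le\delta_t$.

The first-order conditions for $\beta^*$ to minimize $\mathcal L(\cdot,\mu^*)$, and for $\mu^*$ to maximize $\mathcal L(\beta^*,\cdot)$ over $\mathcal B_\infty$, are exactly (5) and (6) with $z=z^+=z^*$. So the pair $(z^*,z^*)$ satisfies (9). Applying (13) to it and to $(z_t,z_{t+1})$, and summing over $t$, we obtain

$$T\delta_{T-1}^2\le\sum_{t=0}^{T-1}\delta_t^2\le2R^2.$$

Finally, factoring the difference of squares in (8) gives

$$G(z_T,w)\le\tfrac12\delta_{T-1}\big(\|z_{T-1}-w\|_M+\|z_T-w\|_M\big)\le\sqrt{2/T}\;R\,\big(R+\|w-z^*\|_M\big).\qquad∎$$

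**Proof of Theorem 3** By convexity of $G(\cdot,w)$ and summation of (8),

$$2T\,G(\bar z_T,w)\le\sum_{t=0}^{T-1}2G(z_{t+1},w)\le\|z_0-w\|_M^2.\qquad∎$$
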